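# How Many Eigenvectors Does Graph Matching Need? Sharp Rank Thresholds in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for graph matching compare the eigenvectors of two adjacency matrices. In the Gaussian Wigner model with $n$ vertices and noise level $\sigma$, the leading eigenvector alone works up to $\sigma\approx n^{-7/6}$. The GRAMPA method of Fan, Mao, Wu and Xu uses all $n$ eigenvectors and works for $\sigma\lesssim1/\log n$. We determine how many leading eigenvectors are needed at a given noise level.

For $\sigma\gg(\log n/n)^{1/6}$, up to and including constant noise, recovery has an all-or-nothing transition at
$$r_*=\sqrt{\frac{2n\log n}{K-1-\log K}},\qquad K=\frac{1+\rho}{(1-\rho)^3},$$
where $\rho=\sqrt{1-\sigma^2}$ is the edge correlation. With a fixed number $r$ of eigenvectors, the transition is at $\sigma=n^{-1/6-1/r}$. Finally, GRAMPA restricted to $r$ leading eigenvectors recovers the matching exactly once $r\gtrsim\log^2n+n\sigma^6\log^3n$. Up to logarithmic factors, no choice of spectral weights makes its similarity matrix diagonally dominant with fewer.

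## 1 Introduction

Graph matching asks for the hidden vertex correspondence between two correlated graphs. Maximizing edge agreement over all bijections is a quadratic assignment problem, and spectral methods are a standard way to avoid it. They describe each vertex by its coordinates in some eigenvectors and then match these descriptions.

Fan, Mao, Wu and Xu [FMWX19] divide such methods into low-rank methods, which keep a few leading eigenvectors, and full-rank methods, which keep all of them. They argue that low-rank methods are fragile because individual eigenvectors decorrelate quickly. Their method GRAMPA gains its robustness by comparing all $n^2$ pairs of eigenvectors. This raises a quantitative question: *at a given noise level, how much of the spectrum can be discarded?*

### 1.1 Matching from truncated spectra

Let $A$ and $Z$ be independent $n\times n$ GOE matrices, with entries of variance $1/n$ off the diagonal and $2/n$ on it. For a uniformly random permutation $\pi^*$, define $B$ by
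$$B_{\pi^*(i),\pi^*(j)}=\rho A_{ij}+\sigma Z_{ij},\qquad\rho=\sqrt{1-\sigma^2},\tag{1}$$
where $\sigma=\sigma_n\in(0,1)$ is known. This is the model of [FMWX19], scaled so that $B$ is also a GOE matrix.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $A$ and $B$. Let $u_i$ and $v_j$ be corresponding unit eigenvectors, with independent uniform signs. A *rank-$r$ estimator* is any function of $(\lambda_i,u_i,\mu_i,v_i)_{i\le r}$. Its accuracy is measured by
$$\operatorname{ov}(\hat\pi,\pi^*)=\tfrac1n\,\#\{i:\hat\pi(i)=\pi^*(i)\}.$$

**Theorem (informal statement).** *The number of leading eigenvectors needed to match almost all vertices is*

- *$\lceil1/a\rceil$, if $\sigma=n^{-1/6-a}$ with $a>0$ and $1/a$ not an integer;*
- *$(1+o(1))\,\sigma^3\sqrt{n\log n/8}$, if $(\log n/n)^{1/6}\ll\sigma\ll1$;*
- *an explicit multiple of $\sqrt{n\log n}$, if $\sigma$ is constant.*

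*Below these thresholds, no estimator matches a positive fraction of the vertices. GRAMPA needs about $\max(1,n\sigma^6)$ eigenvectors, up to logarithmic factors.*

Thus almost all of the spectrum is dispensable, even at constant noise. The retained eigenvectors need not be stable either. At the threshold in the last two cases, all principal angles between the two leading eigenspaces tend to $90^\circ$.

### 1.2 Connections to earlier work

The closest result is due to Ganassali, Lelarge and Massoulié [GLM22]. They show that sorting the leading eigenvectors succeeds for $\sigma\le n^{-7/6-\varepsilon}$ and fails for $\sigma\ge n^{-7/6+\varepsilon}$. Higher-rank methods were proposed in [FQM+20], but we know of no threshold for $1<r<n$ in this model. Theorem 2.6 locates the transition for every fixed $r$, without the factors $n^{\pm\varepsilon}$, and its converse applies to all rank-$r$ estimators.

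When the entire matrices are available, the statistical threshold is $n\rho^2=4\log n$ [Gan22, WXY22], and polynomial time suffices at every constant correlation [DL25]. Those results do not apply to truncated spectra, and we do not improve on them.

The rows of the truncated eigenvector matrices form two shuffled point clouds. For Gaussian clouds in low dimension $r$, the recovery scale $n^{-1/r}$ is known from [KNW22, WWXY22, GL24]. High-dimensional clouds related by an unknown rotation are studied in [NSX26, WH26]. In particular, Wang and Hu [WH26] identify $\sqrt{n\log n}$ as the dimension at which unknown geometry becomes costly. They locate the threshold by comparing a relative entropy with $n\log n$, and the function $v-\log(1+v)$ appears there as a maximum-entropy bound. Our counting argument follows the outline of [WXY22, WH26], combined with posterior sampling as in [DD23].

In those works the relation between the clouds is part of the model. Here it has to be derived from random matrix theory. The leading eigenvector is known to decorrelate at $\sigma\approx n^{-1/6}$ [Cha14, BLZ20]. Mean squared overlaps in the bulk are described by free probability [Bia98, AB14], and $K$ is the edge value of that kernel. Mean overlaps do not give a converse, because finer structure in their joint law could reveal the matching. Our main technical step rules this out: we evaluate the joint density of all $r^2$ overlaps at the exponential scale, using an exact formula for its score.

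### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf J=\mathbf 1\mathbf 1^\top$. The matrix $\Pi$ of a permutation $\pi$ acts by $(\Pi x)_i=x_{\pi(i)}$. A *frame* is a matrix with orthonormal columns. For a complex matrix, $\operatorname{Im}T=(T-T^*)/(2\mathbf i)$. Constants $c,C$ may change between lines, $a\ll b$ means $a=o(b)$, and "with high probability" means with probability $1-o(1)$. Standard inequalities are collected in Appendix A.

## 2 Main results

### 2.1 The rank threshold

Define
$$K=\frac{1+\rho}{(1-\rho)^3}=\frac{\sigma^2}{(1-\rho)^4}=\frac{(1+\rho)^4}{\sigma^6},\qquad r_*=\sqrt{\frac{2n\log n}{K-1-\log K}}.$$

**Theorem 2.1.** *Suppose that $n\sigma^6\gg\log n$ and $\limsup\sigma<1$. Fix $\varepsilon\in(0,1)$.*

*(a) If $r\ge(1+\varepsilon)r_*$, some rank-$r$ estimator satisfies $\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\to1$.*

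*(b) If $r\le(1-\varepsilon)r_*$, every rank-$r$ estimator satisfies $\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\to0$.*

When $\sigma\to0$, we have $K\sim16\sigma^{-6}$ and $r_*\sim\sigma^3\sqrt{n\log n/8}$. The estimator in part (a) searches over all permutations. Efficient methods appear in Sections 2.3 and 2.4.

### 2.2 Proof outline for Theorem 2.1

Put $U=[u_1\cdots u_r]$ and $V=[v_1\cdots v_r]$, and define the overlap matrices
$$W_\pi=U^\top\Pi V,\qquad W=W_{\pi^*}.$$
For two independent uniform frames and $n>2r+1$, the overlap matrix has density [Eat89, Chapter 7]
$$q(W)=c_{n,r}\det(I-W^\top W)^{(n-2r-1)/2},\qquad c_{n,r}\ge\Big(\frac{n-2r-1}{2\pi}\Big)^{r^2/2},\tag{2}$$
on $\{\|W\|<1\}$. The bound on $c_{n,r}$ follows from $\det(I-W^\top W)\le e^{-\|W\|_F^2}$.

Let $\Theta$ be any collection of eigenvalues of $A$ and $B$ that includes the observed ones. Let $p$ be the conditional density of $W$ given $\Theta$, and let $L=p/q$. The correctly aligned frames are invariant in law under a common rotation, so their law is determined by that of $W$. Hence, given $\Theta$ and $\pi^*=\pi$, the pair $(U,V)$ has density $L(W_\pi)$ with respect to independent uniform frames.

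Heuristically, $W$ has independent $N(0,K/n)$ entries, while $q$ describes independent $N(0,1/n)$ entries. The relative entropy between these two laws is
$$\mathcal I=\frac{r^2}{2}(K-1-\log K),$$
and $r_*$ solves $\mathcal I=n\log n$. The next four lemmas make this rigorous. Probabilities involving $W_\pi$ are computed with $\pi^*=\mathrm{id}$.

**Lemma 2.2.** *If $\log n\ll r\ll n\sigma^6$, then $\|W\|^2=O_P(Kr/n)=o_P(1)$ and $\|W\|_F^2=(1+o_P(1))Kr^2/n$.*

An estimator may ignore eigenvectors, so it suffices to prove the theorem for $r\sim(1\pm\varepsilon)r_*$. Since $K-1-\log K\asymp K$, we then have
$$\log n\ll r\ll n\sigma^6,\qquad Kr^2\asymp\mathcal I\asymp n\log n.\tag{3}$$
By Lemma 2.2, there is a sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/5}$ such that $W$ lies with high probability in
$$\mathcal T=\Big\{X\in\mathbb R^{r\times r}:\ \|X\|\le\delta_n,\ \ \Big|\frac{n\|X\|_F^2}{Kr^2}-1\Big|\le\delta_n\Big\}.$$

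**Lemma 2.3.** *Assume (3), and let $\Theta=(\lambda_1,\dots,\lambda_r,\mu_1,\dots,\mu_n)$. With high probability, $\log L(W)\le\mathcal I+o(n\log n)$.*

**Lemma 2.4.** *Assume (3). There is an event $\mathcal G$ of probability $1-o(1)$ such that, uniformly over $\beta\in[0,1]$ and permutations $\pi$ with $\beta n$ fixed points,*
$$\mathbb P(\mathcal G,\ W_\pi\in\mathcal T)\le\exp\{-(1-\beta)\mathcal I+o(n\log n)\}.$$

**Lemma 2.5.** *Let $\Theta$ be as above, $\mathcal C$ a set of matrices and $\mathcal G$ an event. Suppose that $\mathcal G$ and $\{W\in\mathcal C,\ L(W)\le L_0\}$ each have probability at least $1-\alpha$. Then, for every $\delta>0$ and every rank-$r$ estimator,*
$$\big(\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\big)^2\le\delta+2\alpha+\frac1n+\frac{nL_0}{n!}\sum_{\pi:\ \operatorname{ov}(\pi,\mathrm{id})\ge\delta}\mathbb P(\mathcal G,\ W_\pi\in\mathcal C).\tag{4}$$

*Proof of Theorem 2.1.* Fix $\delta>0$. At most $n^{(1-\beta)n}$ permutations have $\beta n$ fixed points.

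For (a), output any $\pi$ with $W_\pi\in\mathcal T$. The true permutation qualifies with high probability. By Lemma 2.4, the probability that some permutation with $\beta\le1-\delta$ qualifies is at most
$$o(1)+\sum_{\beta\le1-\delta}\exp\{-(1-\beta)(\mathcal I-n\log n)+o(n\log n)\}.$$
This tends to zero because $\mathcal I\sim(1+\varepsilon)^2n\log n$.

For (b), apply Lemma 2.5 with $\mathcal C=\mathcal T$, $L_0=e^{\mathcal I+o(n\log n)}$ and $\alpha=o(1)$. The last term of (4) is at most
$$\sum_{\beta\ge\delta}\exp\{-\beta(n\log n-\mathcal I)+o(n\log n)\}.$$
This tends to zero because $\mathcal I\sim(1-\varepsilon)^2n\log n$. Letting $\delta\to0$ proves both parts. ∎

### 2.3 Bounded rank

When $\sigma\ll n^{-1/6}$, each of the first few eigenvectors is stable up to sign. Consider the estimator
$$\hat\pi\in\operatorname*{argmin}_{\pi}\ \min_{s\in\{\pm1\}^r}\|U-\Pi V\operatorname{diag}(s)\|_F.\tag{5}$$
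This is the rank-$r$ truncation of Umeyama's signed method [Ume88]. It is computed by solving $2^r$ linear assignment problems.

**Theorem 2.6.** *Fix $r\ge1$ and suppose that $\sigma\ll n^{-1/6}$.*

*(a) If $\sigma\ll n^{-1/6-1/r}$, the estimator (5) satisfies $\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\to1$.*

*(b) If $\sigma\gg n^{-1/6-1/r}$, every rank-$r$ estimator satisfies $\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\to0$.*

### 2.4 Truncated GRAMPA

Restricting the similarity matrix of [FMWX19] to the leading eigenvectors gives, up to a positive factor,
$$\widehat X=\sum_{i,j\le r}w_{ij}\,u_iu_i^\top\mathbf Jv_jv_j^\top,\qquad w_{ij}=\frac{\eta^2}{(\lambda_i-\mu_j)^2+\eta^2}.\tag{6}$$

**Theorem 2.7.** *(a) There are absolute constants $c_0,C_0>0$ such that, if*
$$C_0(\log^2n+n\sigma^6\log^3n)\le r\le n\qquad\text{and}\qquad\eta=\frac{c_0(r/n)^{2/3}}{\log n},$$
*then with high probability*
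$$\min_k\widehat X_{k,\pi^*(k)}>\max_{k,\ \ell\ne\pi^*(k)}\widehat X_{k\ell}.$$
*Rounding by row maxima or by linear assignment therefore recovers $\pi^*$ exactly.*

*(b) Suppose that $\log n\ll r\ll n\sigma^6$. Replace the $w_{ij}$ by arbitrary functions of the eigenvalues, not all zero. Then, for each vertex $k$, with high probability $\widehat X_{k,\pi^*(k)}<\max_\ell\widehat X_{k\ell}$.*

For example, $O(\log^3n)$ eigenvectors give exact recovery at $\sigma=n^{-1/6}$. At the other end, $r=n$ allows $\sigma\lesssim(\log n)^{-1/2}$.

## 3 Proofs

Section 3.1 collects the spectral facts used throughout. Sections 3.2–3.5 prove the four lemmas, and Sections 3.6 and 3.7 prove Theorems 2.6 and 2.7. Except in Section 3.5, we take $\pi^*=\mathrm{id}$.

### 3.1 Properties of the spectrum and a block decomposition

Let $m_A(z)=n^{-1}\operatorname{Tr}(A-z)^{-1}$. Let $m(z)=(-z+\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law.

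**Proposition 3.1.** *For a GOE matrix $A$, the following hold.*

*(a) With high probability, the empirical spectral distribution is within Kolmogorov distance $C\log n/n$ of the semicircle law.*

*(b) At $z=2+\mathbf in^{-2/3}$, we have $\mathbb E|m_A(z)-m(z)|^2\le Cn^{-2/3}$.*

*(c) For fixed $k$, the vector $n^{2/3}(\lambda_j-2)_{j\le k}$ converges in law to a vector with almost surely distinct entries.*

Parts (a) and (b) follow from the optimal rigidity estimate and local law of [BMP22]. For (c), see [RRV11].

By (a), interlacing and integration by parts, with high probability every compression $B'$ of $B$ to a subspace of codimension $k\ge0$ satisfies
$$\Big|\frac1n\operatorname{Tr}(B'-z)^{-1}-m(z)\Big|\le\frac{C(k+\log n)}{n\operatorname{Im}z}\qquad\text{for all }z\text{ with }\operatorname{Im}z>0.\tag{7}$$
The same holds for $A$. Put $\Delta=(r/n)^{2/3}$. If $r\gg\log n$, then (a) and (c) give, with high probability,
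$$|\lambda_i-2|+|\mu_i-2|\le C\Delta\qquad(i\le r).\tag{8}$$

Write $\Lambda=\operatorname{diag}(\lambda_i)_{i\le r}$ and $M=\operatorname{diag}(\mu_i)_{i\le r}$. Complete $U$ by a uniformly random orthonormal basis $U_\perp$ of its orthogonal complement, and let $A'=U_\perp^\top AU_\perp$. In the basis $[U,U_\perp]$, the matrix $B$ becomes
$$\widetilde B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B'\end{pmatrix}=\begin{pmatrix}\rho\Lambda+\sigma Z_{11}&\sigma Z_{12}\\\sigma Z_{21}&\rho A'+\sigma Z_{22}\end{pmatrix}.\tag{9}$$
The blocks $Z_{ab}$ form a GOE matrix independent of $(A,U,U_\perp)$. In particular, $Z_{12}$ is independent of $(\Lambda,B')$. With $Y=U_\perp^\top V$, we have
$$B_{11}W+B_{12}Y=WM,\qquad B_{21}W+B'Y=YM,\qquad Y^\top Y=I-W^\top W.\tag{10}$$

### 3.2 Size of the overlap matrix: proof of Lemma 2.2

The hypothesis $r\ll n\sigma^6$ says that $\sqrt\Delta\ll\sigma^2$. Fix $\zeta$ in the upper half-plane and let $z=2+\Delta\zeta$, so that $m(z)=-1+\sqrt{\Delta\zeta}+O(\Delta)$. Constants below may depend on $\zeta$.

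Put $R=(B'-z)^{-1}$ and $m'=n^{-1}\operatorname{Tr}R$. The Schur complement formula gives
$$T:=U^\top(B-z)^{-1}U=(\rho\Lambda+\sigma Z_{11}-z-\sigma^2Z_{12}RZ_{21})^{-1}.$$
By (7), $m'=-1+O(\sqrt\Delta)$. Hence $\|R\|_F^2=n\operatorname{Im}m'/\operatorname{Im}z=O(n/\sqrt\Delta)$, and also $\|R\|=O(1/\Delta)$. Applying (A.2) conditionally on $B'$, we get with high probability
$$\|Z_{12}RZ_{21}+I\|=O(\sqrt\Delta).\tag{11}$$
Moreover, $\|Z_{11}\|=O(\sqrt{r/n})=O(\Delta^{3/4})$ with high probability. Since $2\rho-2+\sigma^2=-(1-\rho)^2$ and $(1-\rho)^2\asymp\sigma^4$, it follows that
$$T=-(1-\rho)^{-2}(I+o(1))$$
in operator norm. We also have the exact identity
$$\sum_{j=1}^n\operatorname{Im}\frac1{\mu_j-z}\,U^\top v_jv_j^\top U=\operatorname{Im}T=T\big(\operatorname{Im}z+\sigma^2Z_{12}(\operatorname{Im}R)Z_{21}\big)T^*.\tag{12}$$

**Operator norm.** Take $\zeta=\mathbf i$. By (11), the right side of (12) has norm $O(K\sqrt\Delta)$. By (8), the left side dominates $c\Delta^{-1}WW^\top$. Thus $\|W\|^2=O(K\Delta^{3/2})=O(Kr/n)$.

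**Frobenius norm.** We first sharpen the estimate of $m'$. Block inversion gives
$$\operatorname{Tr}(B-z)^{-1}-\operatorname{Tr}R=\operatorname{Tr}T+\sigma^2\operatorname{Tr}(RZ_{21}TZ_{12}R).$$
By (11), $\|RZ_{21}\|_F^2=\operatorname{Tr}(Z_{12}(\operatorname{Im}R)Z_{21})/\operatorname{Im}z=O(r/\sqrt\Delta)$. Therefore
$$|m_B(z)-m'|=O(\sigma^{-4}\Delta^{3/2}+\sigma^{-2}\Delta)=o(\sqrt\Delta).$$
Combining this with (7) for $k=0$, and using $r\gg\log n$, gives $\operatorname{Im}m'=\sqrt\Delta\,(\operatorname{Im}\sqrt\zeta+o_P(1))$.

Given $B'$, the trace of $Z_{12}(\operatorname{Im}R)Z_{21}$ has mean $r\operatorname{Im}m'$ and variance at most $2r\|R\|_F^2/n^2=O(\Delta)$. Taking traces in (12) now yields
$$\operatorname{Tr}\operatorname{Im}T=Kr\sqrt\Delta\,\big(\operatorname{Im}\sqrt\zeta+o_P(1)\big).$$
Define the measures
$$\nu_n=\frac n{Kr^2}\sum_{j=1}^n\|U^\top v_j\|^2\,\delta_{(\mu_j-2)/\Delta},\qquad\nu(dx)=\frac1\pi\sqrt{(-x)_+}\,dx.$$
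The trace estimate says that, for each $\zeta$ and in probability,
$$\int\operatorname{Im}\frac1{x-\zeta}\,\nu_n(dx)\to\operatorname{Im}\sqrt\zeta=\int\operatorname{Im}\frac1{x-\zeta}\,\nu(dx).$$

It follows that $\nu_n\to\nu$ vaguely in probability. Indeed, every subsequence has a further subsequence along which the last display holds almost surely on a countable dense set containing $\mathbf i$. The measures $\nu_n(dx)/(1+x^2)$ then have bounded mass on $\mathbb R\cup\{\infty\}$. Uniqueness of the Poisson representation identifies each of their limit points.

Finally, Proposition 3.1 gives $(\mu_1-2)/\Delta\to0$ and $(\mu_r-2)/\Delta\to-a$ in probability, where $\nu([-a,0])=1$. The $\nu_n$-mass of the closed interval between these two points is $n\|W\|_F^2/(Kr^2)$, so this ratio tends to $1$. ∎

### 3.3 Bounding the likelihood ratio: proof of Lemma 2.3

Write $d=r^2$. We compute the score $\nabla\log p$, bound its second moment, and convert that bound into one on $p(W)$ by the sharp Sobolev inequality.

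#### 3.3.1 The lower block is nearly Gaussian

Let $\gamma$ be the law of $Z_{22}$, whose density is proportional to $e^{-n\|\cdot\|_F^2/4}$. Let $\Psi$ be the density with respect to $\gamma$ of $B'$ given $\Lambda$. It is smooth, positive and orthogonally invariant. Put $H=\nabla\log\Psi(B')$. We claim that
$$\mathbb E\|B_{12}H\|_F^2=o(nd\sigma^{-2}).\tag{13}$$

Take an independent GOE matrix $\bar A$ with eigenvalues $\bar\lambda_l$. Let $\theta_l\in[\bar\lambda_{l+r},\bar\lambda_l]$ be the eigenvalues of one of its principal minors of size $n-r$. Define $A''$ to have the eigenvectors of $A'$ and the eigenvalues $\theta_l$. Then $A''\sim\gamma$ is independent of $\Lambda$, and
$$\|A'-A''\|_F^2\le2\sum_l(\lambda_l-\bar\lambda_l)^2+2\sum_l(\bar\lambda_l-\bar\lambda_{l+r})^2.$$
The first sum has bounded mean, because $\operatorname{Var}\lambda_l\le2/n$ by the Gaussian Poincaré inequality. The second sum is at most $2r\|\bar A\|\max_l(\bar\lambda_l-\bar\lambda_{l+r})$. Since $r=o(n)$, this maximum tends to zero in probability, by the semicircle law and $\|\bar A\|\to2$. All moments of $\|\bar A\|$ are bounded, so $\mathbb E\|A'-A''\|_F^2=o(r)$.

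Apply (A.5) conditionally on $\Lambda$, after scaling by $\sqrt{n/2}$. This gives $\mathbb E\|H\|_F^2=o(n^2r\sigma^{-4})$. Since $Z_{12}$ is independent of $H$, we have $\mathbb E\|B_{12}H\|_F^2=(\sigma^2r/n)\,\mathbb E\|H\|_F^2$. This proves (13).

#### 3.3.2 The score of the overlap matrix

Let $O=[U,U_\perp]^\top[v_1\cdots v_n]$ be the eigenvector matrix of $\widetilde B$. Its first $r$ columns are $\binom WY$. Given $\Lambda$, the three blocks $B_{11},B_{12},B'$ in (9) are independent with explicit densities. By Weyl's integration formula, the density $F$ of $O$ given $\Theta$, with respect to Haar measure, is proportional to their product at $\widetilde B=O\operatorname{diag}(\mu)O^\top$. As $\|\widetilde B\|_F$ is determined by $\Theta$, this simplifies to
$$\log F(O)=\frac{n\rho}{2\sigma^2}\langle\Lambda,B_{11}\rangle+\frac{n\rho^2}{4\sigma^2}\|B'\|_F^2+\log\Psi(B')+\text{const}.$$

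Let $h,h'$ be independent Haar elements of the subgroup $I_r\oplus O(n-r)$. The level sets of the corner $W$ are the double cosets of this subgroup, so
$$L(W)=\mathbb E_{h,h'}F(h'O_Wh),\qquad O_W=\begin{pmatrix}W&-(I-WW^\top)^{1/2}\\(I-W^\top W)^{1/2}&W^\top\end{pmatrix}\oplus I_{n-2r}.\tag{14}$$
In particular, $L$ is smooth and positive on $\{\|W\|<1\}$. The present $F$ is invariant under left multiplication by $h'$. Hence $L(W)=\mathbb E_hF(Oh)$ for every $O$ with corner $W$.

Differentiate this identity along $O\mapsto e^{t\Omega}O$, where $\Omega=\begin{pmatrix}0&N\\-N^\top&0\end{pmatrix}$ and $N\in\mathbb R^{r\times(n-r)}$. At $t=0$,
$$\dot W=NY,\qquad\dot B_{11}=NB_{21}+B_{12}N^\top,\qquad\dot B'=-N^\top B_{12}-B_{21}N.$$
The derivative of $\log F$ is therefore $\langle\Xi,N\rangle$, where
$$\Xi=\frac{n\rho}{\sigma^2}(\Lambda B_{12}-\rho B_{12}B')-2B_{12}H.$$
Since $N$ is arbitrary, $\nabla\log L(W)\,Y^\top=\mathbb E[\Xi\mid\Theta,W,Y]$. Multiplying by $Y$ and using (2), we obtain
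$$\nabla\log p(W)\,(I-W^\top W)=\mathbb E[\Xi Y\mid\Theta,W,Y]-(n-2r-1)W.\tag{15}$$

The eigenvector equations (10) eliminate $Y$ from the main term. With $D=WM-B_{11}W$, they give
$$(\Lambda B_{12}-\rho B_{12}B')Y=\Lambda D-\rho DM+\rho\sigma^2Z_{12}Z_{21}W.\tag{16}$$
Put
$$e_n=\|\Lambda-2I\|+\|M-2I\|+\|Z_{11}\|+\|Z_{12}Z_{21}-I\|.$$
Because $r=o(n)$, all moments of $e_n$ tend to zero. The right side of (16) equals $[4(1-\rho)^2+\rho\sigma^2]W$, up to an error of Frobenius norm $O((e_n+e_n^2)\|W\|_F)$. A direct calculation shows that
$$\frac\rho{\sigma^2}\big[4(1-\rho)^2+\rho\sigma^2\big]=\frac{4\rho-3\rho^2+\rho^3}{1+\rho}=1-\frac1K.$$
Substitute this into (15), and use (13), Jensen's inequality and $\sigma^{-4}\le K$. The result is
$$\nabla\log p(W)\,(I-W^\top W)=-\frac nKW+\mathcal E,\qquad\mathbb E\Big[\|\mathcal E\|_F^2;\ \|W\|_F^2\le\frac{2Kd}n\Big]=o(ndK^2).\tag{17}$$

#### 3.3.3 From the score to the density

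Let $\chi(X)=(1-\operatorname{dist}_F(X,\mathcal T)/\delta_n)_+$ and $g=\chi\sqrt p$. On the support of $\chi$, we have $\|X\|\le2\delta_n$ and $\|X\|_F^2\le(1+o(1))Kd/n$. Also $\|\nabla\chi\|_F^2\le n^{2/5}$. Thus (17) gives
$$\mathbb E\int\|\nabla g\|_F^2\le\frac{nd}{4K}\big(1+o(K^3)\big).$$
By Jensen's inequality and the Sobolev inequality (A.6),
$$\mathbb E\big[\chi(W)^2p(W)^{2/d}\,\big|\,\Theta\big]\le\|g\|_{2d/(d-2)}^2\le\frac{2+o(1)}{\pi ed}\int\|\nabla g\|_F^2.$$
Consequently,
$$\xi:=\frac{2\pi eK}n\,\chi(W)^2p(W)^{2/d}\qquad\text{satisfies}\qquad\mathbb E\xi\le1+o(K^3).$$

We claim that $(\log\xi)_+=o_P(K)$. By passing to subsequences, it suffices to treat two cases. If $K\to\infty$, Markov's inequality gives $\xi\le K^3$ with high probability. If $K$ is bounded, the volume bound (A.7) gives, for each fixed $t\in(0,1)$,
$$\mathbb P(W\in\mathcal T,\ \xi\le1-t)\le\big[(1-t)(1+\delta_n)\big]^{d/2}\to0.$$
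Then $\mathbb E(\xi-1)_+=\mathbb E\xi-1+\mathbb E(1-\xi)_+\to0$, which proves the claim.

Hence, with high probability,
$$\log p(W)\le\frac d2\log\frac n{2\pi eK}+o(Kd).$$
On $\mathcal T$, (2) gives $\log q(W)\ge\frac d2\log\frac n{2\pi}-\frac{Kd}2-o(Kd)$. Subtracting, and using $Kd\asymp n\log n$, proves the lemma. ∎

### 3.4 Incorrect permutations: proof of Lemma 2.4

Again write $d=r^2$, and note that $d/n=O(\log n)$. Condition on $W\in\mathcal T$. Then $(U,V)$ is a uniform rotation of a fixed pair of frames, and we may write
$$V=UW+P_\perp\Gamma Q,\qquad P_\perp=I-UU^\top,\qquad Q=(\Gamma^\top P_\perp\Gamma)^{-1/2}(I-W^\top W)^{1/2}.\tag{18}$$
Here $\Gamma\in\mathbb R^{n\times r}$ has independent $N(0,1/n)$ entries and is independent of $U$.

**The event $\mathcal G$.** For $S\subset[n]$ with $|S|=\beta n$, let $P_S$ be the coordinate projection. Applying (A.3) to $P_S-\beta I$ gives
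$$\mathbb E\|U^\top P_SV\|_F^2\le\beta^2\|W\|_F^2+\beta(1-\beta)\frac{d+r}{n-1}.$$
By concentration on the rotation group, $\|U^\top P_SV\|_F$ exceeds its mean by a large constant with probability at most $4^{-n}$. Thus, with high probability, every $S$ satisfies
$$n\|U^\top P_SV\|_F^2\le d\beta b+o(n\log n),\qquad b:=1+\beta(K-1).\tag{19}$$
Let $\mathcal G$ be the event that $W\in\mathcal T$, that (19) holds for all $S$, and that $\|Q-I\|\le\delta_n$. The last condition holds with high probability because $\|\Gamma^\top P_\perp\Gamma-I\|=O_P(\sqrt{r/n})$.

**Reduction to independent Gaussians.** Fix $\pi$, and let $S$ be its set of fixed points. By (A.3) and concentration, except with probability $e^{-\mathcal I}$,
$$\|U^\top\Pi U-\beta I\|_F^2+\|U^\top P_SU-\beta I\|_F^2\le C\log n.$$
Condition on such a $U$. Together, these two matrices have at most $C\delta_n^{-1}\log n$ singular values above $\sqrt{\delta_n}$. Let $E$ be a frame spanning the orthogonal complement in $\mathbb R^r$ of the corresponding left singular vectors. Then
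$$\|E^\top(U^\top\Pi U-\beta I)\|\le\sqrt{\delta_n},\qquad\|E^\top(U^\top P_SU-\beta I)\|\le\sqrt{\delta_n}.\tag{20}$$
If $W_\pi\in\mathcal T$, the discarded directions contribute at most $C\delta_n\log n$ to $\|W_\pi\|_F^2$. In that case,
$$n\|E^\top W_\pi\|_F^2\ge Kd-o(n\log n).\tag{21}$$

Define
$$G_1=E^\top U^\top P_SP_\perp\Gamma,\qquad G_2=E^\top U^\top(\Pi-P_S)P_\perp\Gamma.$$
The columns of $\binom{G_1}{G_2}$ are independent Gaussian vectors with a common covariance $\Sigma/n$. We have $(\Pi-P_S)(\Pi-P_S)^\top=I-P_S$ and $P_S(\Pi-P_S)^\top=0$. Together with (20), these identities give
$$\|\Sigma-\Sigma_0\|=O(\sqrt{\delta_n}),\qquad\Sigma_0=\beta(1-\beta)I\oplus(1-\beta)I.$$
It follows that $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|=O(\delta_n^{1/4})$.

Write $\binom{G_1}{G_2}=\Sigma^{1/2}\binom{\xi_1}{\xi_2}$, where $\xi_1,\xi_2$ have independent $N(0,1/n)$ entries. Except with probability $e^{-\mathcal I}$, both have squared Frobenius norm at most $C\log n$. On this event and $\mathcal G$, equations (18) and (20) give
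$$E^\top U^\top P_SV\approx X_0:=\beta E^\top W+\sqrt{\beta(1-\beta)}\,\xi_1,\qquad E^\top W_\pi\approx X_0+\sqrt{1-\beta}\,\xi_2,$$
where both errors have Frobenius norm $o(\sqrt{\log n})$, uniformly in $\pi$.

**The tail bound.** Let $X_1$ be the projection of $X_0$ onto the ball $\{X:n\|X\|_F^2\le d\beta b\}$. It is independent of $\xi_2$. By (19), $\|X_1-X_0\|_F=o(\sqrt{\log n})$ on the events above. So (21) implies
$$n\|X_1+\sqrt{1-\beta}\,\xi_2\|_F^2\ge Kd-o(n\log n).\tag{22}$$
Take $\theta=1-1/K$, so that $1-\theta(1-\beta)=b/K$. Since $\xi_2$ has at most $d$ entries,
$$\mathbb E\exp\Big\{\frac{\theta n}2\|X_1+\sqrt{1-\beta}\,\xi_2\|_F^2\Big\}\le\Big(\frac Kb\Big)^{d/2}e^{d\beta(K-1)/2}.$$
Concavity of the logarithm gives $b\ge K^\beta$. By Markov's inequality, (22) therefore has probability at most $\exp\{-(1-\beta)\mathcal I+o(n\log n)\}$. The two exceptional probabilities $e^{-\mathcal I}$ are absorbed in this bound. ∎

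### 3.5 Posterior sampling: proof of Lemma 2.5

Let $\pi^*$ be uniform, and draw $\pi'$ from its posterior given $(\Theta,U,V)$. The posterior mass of $\pi$ is $L(W_\pi)/(n!\bar L)$, where $\bar L=\frac1{n!}\sum_\pi L(W_\pi)$. Since $\bar L$ is the density of the data with respect to a probability measure, $\mathbb P(\bar L<1/n)\le1/n$.

The data together with $\pi'$ have the same law as the data together with $\pi^*$. Hence $W_{\pi'}\in\mathcal C$ and $L(W_{\pi'})\le L_0$, except with probability $\alpha$. When $\bar L\ge1/n$, each permutation with these properties has posterior mass at most $nL_0/n!$. Intersect with $\mathcal G$ and sum over the permutations having overlap at least $\delta$ with $\pi^*$. This shows that $\mathbb E\operatorname{ov}(\pi',\pi^*)$ is at most the right side of (4).

Let $P_{ij}$ be the posterior probability that $\pi^*(i)=j$. By Cauchy–Schwarz,
$$\big(\mathbb E\operatorname{ov}(\hat\pi,\pi^*)\big)^2=\Big(\frac1n\sum_i\mathbb EP_{i,\hat\pi(i)}\Big)^2\le\frac1n\sum_{i,j}\mathbb EP_{ij}^2=\mathbb E\operatorname{ov}(\pi',\pi^*).\qquad∎$$

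### 3.6 Proof for bounded rank

We now prove Theorem 2.6. Constants in this section may depend on $r$. Put $\tau=\sigma n^{1/6}\to0$. The two hypotheses of the theorem then read $n\tau^r\to0$ and $n\tau^r\to\infty$.

**Lemma 3.2.** *For $j\le r$, we have $\min_\pm\|u_j\pm v_j\|=O_P(\tau)$. Moreover, $\det(I-W^\top W)^{-1}=O_P(\tau^{-2r})$.*

*Proof.* Fix $a>0$. Choose a smooth, compactly supported function $f_0$ that is nondecreasing on $(-\infty,a]$ and has slope $1$ on $[-a,a]$. Put $f(x)=f_0(n^{2/3}(x-2))$ and $z=2+\mathbf in^{-2/3}$. The divided differences of $f$ satisfy
$$|f[x,y]|\le\frac{C_a\operatorname{Im}z}{|x-z|\,|y-z|}.$$
The derivative of $A\mapsto f(A)$ has eigenvalues $f[\lambda_i,\lambda_j]$ for $i\le j$. Thus (A.4) and Proposition 3.1(b) give
$$\mathbb E\|f(A)-f(B)\|_F^2\le C_a\sigma^2n\,\mathbb E(\operatorname{Im}m_A(z))^2\le C_a\tau^2.$$
By Proposition 3.1(c), for large $a$ the first $r+1$ eigenvalues of both matrices lie in the linear range of $f$ with probability close to one. Their images under $f$ have gaps bounded away from zero in probability. The Davis–Kahan theorem now gives the first assertion. Weyl's inequality also gives $n^{2/3}(\lambda_j-\mu_j)=o_P(1)$.

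For the determinant, let $E$ contain the eigenvectors of $B'$ of ranks $r+1,\dots,2r$, with eigenvalues $\theta_1,\dots,\theta_r$. Interlacing places these eigenvalues in $[\mu_{3r},\mu_{r+1}]$. The matrix $\xi=\sqrt n\,E^\top Z_{21}$ is standard Gaussian and independent of $(\Lambda,B')$. By (10),
$$(E^\top Y)_{lj}=\frac{\tau(\xi W)_{lj}}{n^{2/3}(\mu_j-\theta_l)}=\tau\Big(s_j\frac{\xi_{lj}}{a_{lj}}+o_P(1)\Big),$$
where $s_j=\operatorname{sign}W_{jj}$ and $a_{lj}=n^{2/3}(\lambda_j-\theta_l)$. The $a_{lj}$ are independent of $\xi$ and tight in $(0,\infty)$. Hence $|\det(\xi_{lj}/a_{lj})|$ is bounded away from zero in probability. Since $\det(I-W^\top W)\ge\det(E^\top Y)^2$, the second assertion follows. ∎

**Incorrect permutations.** For $0<t\le1$, define
$$\mathcal C_t=\Big\{X:\ 2r-2\sum_j|X_{jj}|\le t^2\Big\},\qquad\mathcal G_t=\{W\in\mathcal C_t\}.$$
Then $W_\pi\in\mathcal C_t$ exactly when the objective in (5) is at most $t$. Suppose that $\pi$ has $n-k$ cycles. We claim that
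$$\mathbb P(\mathcal G_t,\ W_\pi\in\mathcal C_t)\le C^nt^{r(k-r)}.\tag{23}$$

We may assume $k>r$. The event implies that $\|(I-s_j\Pi)u_j\|\le2t$ for all $j\le r$ and some signs $s_j$. Fix the signs and put $T=I-s_j\Pi$. Deleting one index from each cycle leaves a principal submatrix of $T$ of size $k$ and determinant $1$. So the $k$ largest singular values of $T$ have product at least $1$, and each is at most $2$.

Given $u_1,\dots,u_{j-1}$, write $u_j=Pg/\|Pg\|$, where $g$ is standard Gaussian and $P$ is a projection of corank less than $r$. By interlacing, the $k'=k-r$ largest singular values of $TP$ have product at least $2^{-r}$. The length and direction of $Pg$ are independent, so (A.7) gives
$$\mathbb P(\|Tu_j\|\le2t\mid u_1,\dots,u_{j-1})\le2\,\mathbb P(\|TPg\|\le4t\sqrt n)\le2^{r+1}\Big(\frac{16en}{k'}\Big)^{k'/2}t^{k'}\le C^nt^{k'}.$$
Multiplying over $j$ and summing over the signs proves (23).

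The number of permutations with $n-k$ cycles is the $k$th elementary symmetric polynomial in $1,\dots,n-1$. It is therefore at most $2^nn^k$.

**Proof of (a).** Choose $t\gg\tau$ with $nt^r\to0$. By Lemma 3.2, $\mathcal G_t$ holds with high probability, and then $W_{\hat\pi}\in\mathcal C_t$. A permutation moving at least $\delta n$ vertices has $k\ge\delta n/2$. By (23), the probability of outputting such a permutation is at most
$$o(1)+C^n\sum_{k\ge\delta n/2}(nt^r)^{k-r}\to0.$$

**Proof of (b).** Let $\Theta$ consist of both full spectra. Given $\Theta$, the matrix $O=(u_i^\top v_j)_{i,j\le n}$ has density
$$F(O)\propto\exp\Big\{\frac{n\rho}{2\sigma^2}\sum_{i,j}\lambda_i\mu_jO_{ij}^2\Big\}$$
with respect to Haar measure, and (14) holds with this $F$. Here $\sigma\ge n^{-7/6}$. So when $\|A\|,\|B\|\le3$, the function $\log F$ is $n^5$-Lipschitz in operator norm. The map $W\mapsto O_W$ is $\frac12$-Hölder. Therefore $L(W')\ge L(W)/2$ whenever $\|W'\|<1$ and $\|W'-W\|_F\le n^{-12}$.

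Suppose also that $\det(I-W^\top W)\ge c\tau^{2r}$. Then $1-\|W\|^2\ge cn^{-2}$. Hence this ball lies inside $\{\|W'\|<1\}$, and $q(W')\ge q(W)/2$ on it. Integrating $Lq$ over the ball and using (2) gives
$$L(W)\le n^{13r^2}/q(W)\le C^n\tau^{-rn}.$$

Given $\alpha>0$, Lemma 3.2 now lets us apply Lemma 2.5 with $\mathcal C_t$ and $\mathcal G_t$, where $t=C_\alpha\tau$ and $L_0=C_\alpha^n\tau^{-rn}$. A permutation with at least $\delta n$ fixed points has $k\le(1-\delta)n$. By (23), the last term of (4) is at most
$$(C'_\alpha)^n\sum_{k\le(1-\delta)n}(n\tau^r)^{k-n}\to0.$$
Letting $\alpha,\delta\to0$ completes the proof. ∎

### 3.7 Proof for truncated GRAMPA

Both parts of Theorem 2.7 rest on the following one-dimensional version of Section 3.2.

**Lemma 3.3.** *Let $r\gg\log n$. Consider at most $n$ points $z$, determined by $A$, with $|z-2|\le C\Delta$ and $\operatorname{Im}z\ge\log n/(n\sqrt\Delta)$. With high probability, for all these $z$ and all $i\le r$,*
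$$\frac1{u_i^\top(B-z)^{-1}u_i}=\lambda_i-z-(1-\rho)^2+\sigma u_i^\top Zu_i+O(\sigma^2\sqrt\Delta),\tag{24}$$
*and $|u_i^\top Zu_i|\le C\sqrt{\log n/n}$.*

*Proof.* Let $R$ be the resolvent of the compression of $B$ to $u_i^\perp$. The left side of (24) equals $\rho\lambda_i+\sigma u_i^\top Zu_i-z-\sigma^2\xi^\top R\xi$, where $\xi\sim N(0,I/n)$ is independent of $R$. By (7), $n^{-1}\operatorname{Tr}R=-1+O(\sqrt\Delta)$, and so $\|R\|_F^2=O(n\sqrt\Delta/\operatorname{Im}z)$. Inequality (A.1) with $t=3\log n$ and a union bound give $\xi^\top R\xi=-1+O(\sqrt\Delta)$. Finally, (8) gives $\rho\lambda_i=\lambda_i-2(1-\rho)+O(\sigma^2\Delta)$. This proves (24). The last assertion is a Gaussian tail bound. ∎

#### 3.7.1 Rotation and Gaussian approximation

As in [FMWX19], we conjugate $A$ and $B$ by an independent Haar matrix $O$, which preserves their joint law. Write $\varphi_k=O^\top e_k$ and $O^\top\mathbf 1=\sqrt n\,\hat g$, where $\hat g=g/\|g\|$ and $g$ is standard Gaussian. Up to a common positive factor, the entries of $\widehat X$ become
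$$X_{k\ell}=n\,\varphi_k^\top N\varphi_\ell,\qquad N=\sum_{i,j\le r}w_{ij}a_ib_j\,u_iv_j^\top,\qquad a=U^\top g,\quad b=V^\top g.$$
Given $(A,B)$, each of $a$ and $b$ is standard Gaussian. The trace $\operatorname{Tr}N=\sum w_{ij}W_{ij}a_ib_j$ is a quadratic form in $g$, with
$$\mathbb E_g\operatorname{Tr}N=\sum w_{ij}W_{ij}^2,\qquad\operatorname{Var}_g\operatorname{Tr}N\le2\sum w_{ij}^2W_{ij}^2.\tag{25}$$

For $k\ne\ell$, take further independent standard Gaussian vectors $g_1,g_2$. Let $(\hat g,\theta_1,\theta_2)$ be the Gram–Schmidt orthonormalization of $(g,g_1,g_2)$. Given $g$, we may represent
$$\varphi_k=\frac{\hat g}{\sqrt n}+\sqrt{\frac{n-1}n}\,\theta_1,\qquad\varphi_\ell=\frac{\hat g}{\sqrt n}-\frac{\theta_1}{\sqrt{n(n-1)}}+\sqrt{\frac{n-2}{n-1}}\,\theta_2.\tag{26}$$
With probability $1-O(n^{-3})$, the vectors $\sqrt n\varphi_k$ and $\sqrt n\varphi_\ell$ are within distance $C\sqrt{\log n}$ of $(1+o(1))g_1$ and $(1+o(1))g_2$. With the same probability, $\|Ng_j\|$ and $\|N^\top g_j\|$ are at most $\|N\|_F+C\sqrt{\log n}\,\|N\|$. By (A.1) and a union bound, with high probability all $k\ne\ell$ satisfy
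$$X_{kk}=(1+o(1))\operatorname{Tr}N+O(\mathcal R),\qquad X_{k\ell}=O(\mathcal R),\tag{27}$$
where $\mathcal R=\|N\|_F\sqrt{\log n}+\|N\|\log n$.

#### 3.7.2 Diagonal dominance

We prove (a). Implied constants do not depend on $c_0$ or $C_0$. Put $\kappa=n\eta\sqrt\Delta=c_0r/\log n$. If $C_0\ge1/c_0$, then $\kappa\ge\log n$. The hypothesis on $r$ also gives $\sigma^2\sqrt\Delta\le C_0^{-1/3}c_0^{-1}\eta$.

**Signal.** Apply Lemma 3.3 at $z=\lambda_i+\mathbf i\eta$. We have $\sigma^4\le\sigma^2\sqrt\Delta$ and $\sigma^2\log n/n\le\sigma^2\sqrt\Delta\,\eta$. So if $C_0$ is large in terms of $c_0$, the right side of (24) is within $\eta/10$ of $-\mathbf i\eta$. Using the formula in (6) for all $j\le n$, we get
$$\sum_{j=1}^nw_{ij}(u_i^\top v_j)^2=\eta\operatorname{Im}u_i^\top(B-z)^{-1}u_i\ge8/9.$$
For $i\le r/2$ and $j>r$, Proposition 3.1(a) gives $\lambda_i-\mu_j\ge c\Delta$, so $w_{ij}=o(1)$. Hence $\sum_{i,j\le r}w_{ij}W_{ij}^2\ge r/3$. The variance in (25) is at most $2r$, so $\operatorname{Tr}N\ge r/4$ with high probability.

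**Noise.** By (7) and (8),
$$\sum_{j\le r}w_{ij}\le n\eta\operatorname{Im}m_B(\lambda_i+\mathbf i\eta)\le C\kappa,$$
and the same bound holds for column sums. Since $0\le w_{ij}\le1$ and $\kappa\ge\log n$, (A.1) gives with high probability
$$\max_i\sum_jw_{ij}b_j^2\le C\kappa,\qquad\max_j\sum_iw_{ij}a_i^2\le C\kappa,\qquad\|a\|^2\le2r.$$
Thus $\|N\|_F^2\le C\kappa r$. For unit vectors $x,y\in\mathbb R^r$, Cauchy–Schwarz gives
$$\Big|\sum w_{ij}x_ia_ib_jy_j\Big|\le\Big(\sum w_{ij}x_i^2b_j^2\Big)^{1/2}\Big(\sum w_{ij}a_i^2y_j^2\Big)^{1/2}\le C\kappa,$$
so $\|N\|\le C\kappa$. Therefore $\mathcal R\le C(\sqrt{c_0}+c_0)r$. For small $c_0$, (27) proves the claim. ∎

#### 3.7.3 Failure at lower rank

We prove (b). Normalize the weights so that $\sum w_{ij}^2=1$.

**The diagonal entry.** Let $h=\log n/(n\sqrt\Delta)$. Apply Lemma 3.3 at the points $z=x+\mathbf ih$ with $x\in h\mathbb Z$ and $|x-2|\le C\Delta$. Since $\sqrt\Delta\ll\sigma^2$, the right side of (24) is $-(1+o(1))(1-\rho)^2$, and its imaginary part is $O(\sigma^2\sqrt\Delta)$. Choosing $x$ within $h$ of $\mu_j$ gives
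$$W_{ij}^2\le2h\operatorname{Im}u_i^\top(B-z)^{-1}u_i\le CK\log n/n.$$
Together with Lemma 2.2, this yields $\sum W_{ij}^4\le C(Kr/n)^2\log n=o(\log n)$. By (25) and Cauchy–Schwarz, $\operatorname{Tr}N=o_P(\sqrt{\log n})$.

Also $\mathbb E_g\|N\|_F^2=\sum w_{ij}^2(1+2W_{ij}^2)\in[1,3]$. By (26), $\sqrt n\varphi_k=(1+o_P(1))g_1+O_P(1)\hat g$. Hence $X_{kk}=o_P(\sqrt{\log n})$.

**The rest of the row.** Put $y=\sqrt n\,N^\top\varphi_k$. Since $\|N^\top\hat g\|\le\|N\|\,\|U^\top\hat g\|=o_P(1)$, we have $\|y\|=\|N^\top g_1\|+o_P(1)$. Now $\|N^\top g_1\|^2$ is a nonnegative polynomial of degree six in $(g,g_1)$ with mean at least one. By (A.8), $\|y\|$ is bounded away from zero in probability.

Let $y_\perp$ be the component of $y$ orthogonal to $\hat g$ and $\varphi_k$. The vector $y$ lies in the span of $V$, and $r=o(n)$, so $\|y_\perp\|=(1-o_P(1))\|y\|$. Given $g$ and $\varphi_k$, the direction of $Oy_\perp$ is uniform on the unit sphere of $\{\mathbf 1,e_k\}^\perp$. The largest coordinate of this unit vector is $(1+o_P(1))\sqrt{2\log n/n}$. For $\ell\ne k$, we have $X_{k\ell}=\sqrt n\,(Oy_\perp)_\ell+O(\|y\|)$. Thus, with high probability,
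$$\max_{\ell\ne k}X_{k\ell}\ge\|y\|\sqrt{\log n}>X_{kk}.\qquad∎$$

## 4 Conclusion

The number of eigenvectors needed for matching is governed by $n\sigma^6$. When this quantity is polynomially small, a bounded number suffices. When it is much larger than $\log n$, the best estimator needs on the order of $\sqrt{n\sigma^6\log n}$, with the constant given in Theorem 2.1. Diagonal dominance of a pairwise eigen-alignment matrix needs roughly the square of that number.

Several questions remain open. We have not found the threshold when $n^{-o(1)}\le n\sigma^6\le C\log n$, or the sharp rank threshold for exact recovery. Theorem 2.7(b) concerns row-wise rounding of one family of similarity matrices, and it is not a computational lower bound. It would be interesting to know whether any polynomial-time method succeeds with $r\ll n\sigma^6$ when $n\sigma^6$ is a positive power of $n$.

## Appendix A. Standard inequalities

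**Quadratic forms** [RV13]. Let $g$ be a standard Gaussian vector, $R$ a complex matrix and $t\ge1$. With probability at least $1-Ce^{-t}$,
$$|g^\top Rg-\operatorname{Tr}R|\le C(\sqrt t\,\|R\|_F+t\|R\|).\tag{A.1}$$
Suppose that $R^\top=R$ and that $G$ has $r$ independent standard Gaussian rows. A $\frac14$-net of the sphere, applied to real and imaginary parts, gives with probability at least $1-Ce^{-r}$
$$\|GRG^\top-(\operatorname{Tr}R)I\|\le C(\sqrt r\,\|R\|_F+r\|R\|).\tag{A.2}$$

**Random rotations** [Mec19]. For $O$ uniform on $SO(n)$, a function that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cnt^2}$. For real traceless $R$, unit vectors $x,y$ and $n\ge5$,
$$\mathbb E\,O^\top RO=0,\qquad\mathbb E(x^\top O^\top ROy)^2\le\frac{\|R\|_F^2\,(1+\langle x,y\rangle^2)}{n(n-1)}.\tag{A.3}$$
This follows from Schur orthogonality on the traceless symmetric and antisymmetric matrices.

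**Gaussian noise** [BGL14]. For $\rho$-correlated standard Gaussian vectors $g,g'$ and a Lipschitz function $f$, the Hermite expansion gives
$$\mathbb E|f(g)-f(g')|^2\le2(1-\rho)\,\mathbb E\|\nabla f(g)\|^2.\tag{A.4}$$
Now let $\Psi$ be the density, relative to the standard Gaussian law, of $y=\rho x+\sqrt{1-\rho^2}\,g$, with $g$ independent of $x$. For any coupling of $x$ with a standard Gaussian vector $x'$,
$$\mathbb E\|\nabla\log\Psi(y)\|^2\le(1-\rho)^{-2}\,\mathbb E\|x-x'\|^2.\tag{A.5}$$
To see this, run the Ornstein–Uhlenbeck flow from $x$, and choose $t$ with $e^{-2t}=\rho$. By convexity, the relative entropy at time $t$ is at most $\mathbb E\|x-x'\|^2/(2(1-\rho))$. Its rate of decrease is the relative Fisher information, which is nonincreasing in time. Integrating over $[t,2t]$ and using $t\ge(1-\rho)/2$ gives (A.5).

**Sobolev inequality and volume** [Tal76]. For a compactly supported Lipschitz function $g$ on $\mathbb R^d$ with $d\ge3$,
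$$\|g\|_{2d/(d-2)}^2\le S_d\int\|\nabla g\|^2,\qquad S_d=\frac{(\Gamma(d)/\Gamma(d/2))^{2/d}}{\pi d(d-2)}\sim\frac2{\pi ed}.\tag{A.6}$$
For every $d\ge1$,
$$\operatorname{vol}\{x\in\mathbb R^d:\|x\|\le t\}\le(2\pi et^2/d)^{d/2}.\tag{A.7}$$

**Anticoncentration** [CW01]. For a polynomial $f$ of degree $k$ in a standard Gaussian vector,
$$\mathbb P(|f|\le t\,\mathbb E|f|)\le Ck\,t^{1/k}.\tag{A.8}$$
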